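# An Accelerated Zeroth-Order Algorithm for Consensus Optimization with Near-Optimal Node Loads and Error Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus optimization in which $N$ networked nodes minimize a sum of smooth, strongly convex functions on $\mathbb R^d$ from local function values alone. Wang, Ou and Lu showed that their algorithm ZoPro converges linearly to a neighborhood of the optimum. We develop AZoPD, a primal-dual algorithm that converges linearly to the optimum itself, at an accelerated rate and for any batch sizes. Node $i$ uses $O\big(d(1+\sqrt{\kappa_i})\log(1/\epsilon)\big)$ values, where $\kappa_i$ is its own smoothness constant divided by the total strong convexity. In high dimension this is, up to the logarithm, what the node would need even if all other objectives were known. The number of communication rounds is near-optimal at the same time. When the values carry bounded errors, the squared error radius is smaller than the standard finite-difference bound by a factor of up to $\sqrt{d\kappa}$, where $\kappa$ is the condition number. For large networks in high dimension, this radius is near-optimal as well.

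## I. INTRODUCTION

In consensus optimization, each node of a network holds a private cost function, and the nodes must agree on a minimizer of the total cost. We are interested in costs that can be evaluated but not differentiated, such as those produced by simulations or experiments.

With gradients, the smooth and strongly convex case is well understood. Accelerated methods need $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ communication rounds, where $\kappa$ and $\chi$ are the condition numbers of the objectives and of the network [2], [3]. Sampling the nodes also reduces the total number of gradients [4].

Zeroth-order methods face an extra obstacle. Local gradients do not vanish at the optimum, so neither does the variance of their random-direction estimates. Wang, Ou and Lu [1] estimate both gradients and Hessians. Under an accuracy assumption on the Hessian estimates, they obtain linear convergence to a neighborhood. The variance can be removed by estimating all coordinates [5] or by variance reduction. The recent Distributed ZIVR method [6] needs $\widetilde O(d\kappa\log(1/\epsilon))$ values per node. Without a network, ZO-Varag [7] and ZO-AIVR [8] need $\widetilde O(d(N+\sqrt{N\kappa})\log(1/\epsilon))$ values in total.

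We propose an accelerated zeroth-order primal-dual algorithm, AZoPD, which improves both the rate and the radius in [1, Theorem 1].

- **Rate.** Convergence is exact and needs no Hessian assumption. Node $i$ uses $O(d(1+\sqrt{\kappa_i})\log(1/\epsilon))$ values, where $\sum_i\kappa_i=\kappa$. The total never exceeds the order of the centralized bound of [8], and can be smaller by a factor $\sqrt N$. The accelerated number of rounds is retained.
- **Radius.** For a fixed probing radius, the bound on the limiting error does not depend on $d$. If the values have errors of size $\Delta$ and the network is large, it scales as $\sqrt{d\kappa}\,\Delta$, compared with $d\kappa\Delta$ for coordinate differences.

We also give lower bounds for the node loads, the radius and the rounds. Special cases of the rate can be obtained by adapting first-order methods [4], [9], [10], as Section V explains. To our knowledge, no earlier method attains the node-wise loads together with the accelerated number of rounds, or reaches this radius at an accelerated linear rate.

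Section II states the problem, and Section III develops the algorithm. Section IV presents the results, Section V compares them with earlier work, and Section VI concludes. Proofs are in the Appendix.

**Notations and definitions:** $\|\cdot\|$ is the Euclidean norm, $\|s\|_B^2=s^TBs$, and $t_+=\max\{t,0\}$. Bold letters stack local vectors, and $N\times N$ matrices act on them blockwise. The vector $\mathbf s_\parallel$ is obtained by replacing each block of $\mathbf s$ with the average block, and $\mathbf s_\perp=\mathbf s-\mathbf s_\parallel$. Expectation conditional on the history before iteration $k$ is $\mathbf E_k$. The letter $C$ denotes an absolute constant.

## II. PROBLEM FORMULATION

Let $\mathcal G$ be a connected undirected graph with $N\ge2$ nodes and diameter $D$, and let $d\ge2$. The problem is
$$\underset{x\in\mathbb R^d}{\operatorname{minimize}}\ \sum_{i=1}^Nf_i(x).\tag{1}$$

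**Assumption 1.** Each $f_i$ is $m_i$-strongly convex and $M_i$-smooth, where $m_i\ge0$, $M_i>0$ and $\sum_im_i>0$.

**Assumption 2.** Node $i$ can evaluate a measurable function $\tilde f_i$ with $\sup_x|\tilde f_i(x)-f_i(x)|\le\Delta$.

The oracle of [1] is the case $\Delta=0$. Let $x^*$ solve (1), and define
$$m=\frac1N\sum_im_i,\qquad M=\frac1N\sum_iM_i,\qquad\kappa=\frac Mm,\qquad\kappa_i=\frac{M_i}{Nm},\qquad\kappa_{\max}=\max_i\kappa_i.$$
Thus $\sum_i\kappa_i=\kappa$, and $\kappa_i=\kappa/N$ when the $M_i$ are equal.

In one *round*, each node may send one $d$-vector to each neighbor. We use a symmetric matrix $\Pi$ with $\Pi\mathbf 1=\mathbf 1$ whose other eigenvalues lie in $[0,\frac1{N+1}]$. Let $\tau$ be the number of rounds needed to apply it. There are two standard choices [2].

- Averaging along a breadth-first spanning tree gives $\Pi=\mathbf 1\mathbf 1^T/N$ and $\tau\le2D$.
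- Let $P$ be the weight matrix of [1], and let $\chi$ be the ratio of its largest to its smallest nonzero eigenvalue. The square of a shifted and normalized Chebyshev polynomial in $P$ gives $\tau=O(\sqrt\chi\log N)$, using gossip only.

## III. ALGORITHM DEVELOPMENT

### A. ZoPro Algorithm

In ZoPro, each node evaluates $2b+1$ values per round along $b$ shared Gaussian directions. Theorem 1 of [1] states that a primal-dual error contracts by a factor $1-\delta$, up to an additive constant $G$. The rate $\delta$ depends on the smallest stepsize accepted by a line search.

In the notation of [1], $G$ contains terms of order $\mu^2M^2(Nd)^3$ and $NdK^2/b$, where $K$ bounds the gradients along the trajectory. The second term remains as the smoothing parameter $\mu$ tends to zero.

### B. Zeroth-order Oracle

We keep the primal-dual structure but replace the Hessian estimate by a gradient memory $h_i$, as in SEGA [11].

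Node $i$ has a sampling rate $p_i\in(0,1]$. In each iteration it rounds $p_id$ at random to an adjacent integer $n_i$ with mean $p_id$. It then draws a uniformly random orthonormal family $u_1,\dots,u_{n_i}$. All draws are independent across nodes and iterations. At a point $y_i$, it computes
$$r_i=\sum_{j=1}^{n_i}\left(\frac{\tilde f_i(y_i+\mu_ku_j)-\tilde f_i(y_i-\mu_ku_j)}{2\mu_k}-\langle h_i+m_iy_i,u_j\rangle\right)u_j.\tag{2}$$
This takes $2n_i$ values. Subtracting $m_iy_i$ removes the strongly convex part of $f_i$, which the primal update treats exactly.

### C. AZoPD Algorithm

The estimate is accurate only if the gradient moves slowly enough for $h_i$ to follow. Each node therefore pulls its probing point toward a moving average $w_i$ of its own past, with strength proportional to its own rate $p_i$.

This is a form of Katyusha's negative momentum [12], with node-specific points as in [13], [8]. Here the moving average replaces the snapshot, and no function is ever evaluated at $w_i$. The mixing step is of NIDS type [14], [3].

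**Algorithm 1 (AZoPD).** Choose radii $\mu_k>0$ and
$$0<\theta\le\frac1{100}\min\left\{\frac1{\sqrt\kappa},\ \min_i\frac{p_i}{1+\sqrt{\kappa_i}}\right\}.\tag{3}$$
Set $\nu_i=p_i/4$ and $x_i^0=z_i^0=w_i^0=h_i^0=q_i^0=0$. For $k\ge0$, each node $i$ performs the following steps.

1. Set $y_i^k=\theta x_i^k+\nu_iw_i^k+(1-\theta-\nu_i)z_i^k$, and compute $r_i^k$ by (2).
2. Set $g_i^k=h_i^k+r_i^k/p_i$ and $h_i^{k+1}=h_i^k+r_i^k$.
3. Set $t_i^k=(x_i^k-\frac\theta mg_i^k)/(1+\theta)-q_i^k$.
4. Communicate to obtain $\mathbf x^{k+1}=\Pi\mathbf t^k$, and set $q_i^{k+1}=q_i^k+t_i^k-x_i^{k+1}$.
5. Set $z_i^{k+1}=y_i^k+\theta(x_i^{k+1}-x_i^k)$ and $w_i^{k+1}=w_i^k+(\nu_i+\frac\theta2)(z_i^k-w_i^k)$.

## IV. CONVERGENCE ANALYSIS

We first describe the oracle (2). Let $f_{i,\mu}(x)$ be the average of $f_i$ over the ball of radius $\mu$ centered at $x$. We treat two cases together.

- **Case A:** $\Delta=0$ and $\mu_k^2=(1-\theta)^k\mu_0^2$. Put $\hat f_i=f_i$ and $\beta=M\mu_k$.
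- **Case B:** $\Delta\ge0$ and $\mu_k\equiv\mu$. Put $\hat f_i=f_{i,\mu}$ and $\beta=\sqrt d\,\Delta/\mu$.

In both cases, $\varphi_i=\hat f_i-\frac{m_i}2\|\cdot\|^2$ is convex and $M_i$-smooth.

**Proposition 1.** *Let $a_i=\nabla\varphi_i(y_i^k)$, $U_i=\sum_ju_ju_j^T$ and $\sigma_i^2=4M_i^2\mu_k^2+2d\Delta^2/\mu_k^2$. Then $r_i^k=U_i(a_i-h_i^k)+\xi_i$, where $\xi_i\in\operatorname{range}U_i$ and*
$$\mathbf E_kU_i=p_iI,\qquad\mathbf E_k\|\xi_i\|^2\le p_i\sigma_i^2,\qquad\frac1N\sum_i\frac{\|\mathbf E_k\xi_i\|}{p_i}\le\beta.$$

*Proof.* See Appendix A. ∎

To state the main result, define
$$E_0=\kappa\|x^*\|^2+\kappa^2\mu_0^2+\sum_i\frac{\|\nabla f_i(0)\|^2}{(Nm)^2},\qquad\omega=\max_i\frac{\theta\kappa_i}{p_i}.$$
Condition (3) gives $\omega\le\sqrt{\kappa_{\max}}/100$.

**Theorem 1.** *Let Assumptions 1 and 2 and condition (3) hold. In Case A, for every $k\ge0$,*
$$\mathbf E\max_i\|x_i^k-x^*\|^2\le C(1-\theta/2)^kE_0.\tag{4}$$
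*In Case B, for every $k\ge0$,*
$$\mathbf E\max_i\|x_i^k-x^*\|^2\le C(1-\theta/2)^kE_0+C\left((1+\omega)\kappa\mu^2+\frac{d\Delta^2}{m^2\mu^2}\right).\tag{5}$$

*Proof.* See Appendix B. ∎

There is no counterpart of the term $NdK^2/b$. When comparing (5) with [1], note that our $\mu$ is the length of a probe, which corresponds to $\sqrt d$ times the Gaussian smoothing parameter.

**Corollary 1.** *Let $\Lambda=\log(2+E_0/\epsilon)$. The decaying term in (4) or (5) can be brought below $\epsilon$ at either of the following costs.*

*(a) The algorithm uses $O(\tau\sqrt\kappa\,\Lambda)$ rounds, and each node $i$ uses*
$$O\big(d(1+\sqrt{\kappa_i})\Lambda\big)$$
*values in expectation. This bound holds surely if $\kappa\le d^2$.*

*(b) If each node may evaluate only $2b$ values per round, for an integer $b\ge1$, the number of rounds is*
$$O\Big(\Big(\frac db\big(1+\sqrt{\kappa_{\max}}\big)+\tau\sqrt\kappa\Big)\Lambda\Big).$$

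*Proof.* It suffices to run $O(\Lambda/\theta)$ iterations. For (a), take $p_i=(1+\sqrt{\kappa_i})/(2\sqrt\kappa)$ and $\theta=1/(200\sqrt\kappa)$. For (b), take $p_i=\min\{1,b\tau/d\}$ and equality in (3), so that an iteration takes at most $2\tau$ rounds. ∎

Next we consider the ultimate error when $\Delta>0$. With $\mu^2=\frac\Delta m\sqrt{d/((1+\omega)\kappa)}$, the last term of (5) becomes
$$O\Big(\frac\Delta m\sqrt{(1+\omega)d\kappa}\Big).\tag{6}$$
If $\kappa_{\max}=O(1)$, for example when the $M_i$ are equal and $N\ge\kappa$, this is $O(\frac\Delta m\sqrt{d\kappa})$ at the costs in Corollary 1.

The same radius is available in general at a higher cost. Take $A=\sqrt\kappa+\kappa_{\max}$, $p_i=(1+\kappa_i)/A$ and $\theta=1/(200A)$, so that $\omega\le1$. Node $i$ then uses $O(d(1+\kappa_i)\Lambda)$ values in expectation, over $O(\tau A\Lambda)$ rounds.

The following lower bounds adapt known arguments, which are credited in the proof.

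**Theorem 2.** *Consider any randomized algorithm with fixed evaluation budgets, unlimited local computation and unlimited message length. Let $Q\ge1$ be its total budget and $x$ the output of some node.*

*(i) Fix all $m_j,M_j$ and $R>0$, and let $\Delta=0$. Suppose $\|x-x^*\|^2\le R^2/(16\kappa)$ with probability at least $2/3$ whenever $\|x^*\|\le R$. Then the budget of every node $i$ is at least*
$$\frac d{4096}\min\big\{d,\max\{1,\sqrt{\kappa_i}\}\big\}.$$

*(ii) Let $m_i=m$ and $M_i=M$ for all $i$, with $30\le\kappa\le15d/\log(8Q)$. On some instance,*
$$\mathbf E\|x-x^*\|^2\ge\frac{\Delta}{200\,m}\sqrt{\frac{d\kappa}{\log(8Q)}}.$$

*(iii) Let $\Delta=0$ and $\kappa\ge12$, and suppose the algorithm uses $T$ rounds. Let $d/\log(2Q)$ be sufficiently large in terms of $N,\kappa,T$. There is an instance with $M/m\le\kappa$, $\|x^*\|^2\le\sqrt\kappa$ and $\sum_i\|\nabla f_i(0)\|^2\le(\kappa Nm)^2$ on which, with probability at least $1/4$,*
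$$\|x-x^*\|\ge\tfrac12\exp\big(-4(T/D+2)/\sqrt\kappa\big).$$

*Proof.* See Appendix C. ∎

Up to logarithms, Corollary 1(a) is therefore optimal for all nodes with $\kappa_i\le d^2$ simultaneously. With $\tau\le2D$, its worst-case number of rounds for a given $\kappa$ is optimal on every graph in high dimension. In the range of (ii), the radius (6) with $\omega=O(1)$ is optimal among algorithms that use polynomially many values.

## V. COMPARISON WITH EXISTING METHODS

### A. Comparison with Zeroth-order Methods

The table assumes equal local constants and omits logarithms. "FD" means that gradients are replaced by coordinate differences. At the best step length, these have error of order $\sqrt{dM\Delta}$, which yields the standard perturbation bound $d\kappa\Delta/m$ on the squared radius.

| Method | Values per node | Rounds | Rounds with $O(1)$ values per round | Squared radius, in units of $\Delta/m$ |
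|---|---|---|---|---|
| Distributed ZIVR [6] | $d\kappa$ | $d\kappa+\sqrt{d\kappa\chi}$ | $d\kappa+\sqrt{d\kappa\chi}$ | assumes $\Delta=0$ |
| [3] with FD | $d\sqrt\kappa$ | $\sqrt{\kappa\chi}$ | $d\sqrt\kappa+\sqrt{\kappa\chi}$ | $d\kappa$ |
| [4] with FD | $d+d\sqrt{\kappa/N}$ | $\sqrt{\kappa\chi}$ | $d\sqrt\kappa+\sqrt{\kappa\chi}$ | $d\kappa$ |
| AZoPD | $d+d\sqrt{\kappa/N}$ | $\sqrt{\kappa\chi}$ | $d+d\sqrt{\kappa/N}+\sqrt{\kappa\chi}$ | $\sqrt{d\kappa}\,(1+\kappa/N)^{1/4}$ |

For unequal constants, AZoPD uses $O(d(N+\sum_i\sqrt{\kappa_i})\Lambda)$ values in total. The bounds from [8] and [4] have $\sqrt{N\kappa}$ in place of $\sum_i\sqrt{\kappa_i}$. Suppose that $n$ nodes have $\kappa_i$ of order $\kappa/n$, that the others have $\kappa_i=O(1)$, and that $\kappa\ge N^2$. Our bound is then smaller by a factor of order $\sqrt{N/n}$.

### B. Comparison with Other First-order Methods

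The closest result is the sharp analysis of ADIANA [9], a server-based method with compressed gradients. It obtains a $\sqrt N$ gain from independent compressors. Implementing random sparsification by finite differences would give the order of Corollary 1(b) for equal constants, exact averaging and exact values. That analysis does not provide node-wise rates, inexact mixing or the radius (6).

The sum $\sum_i\sqrt{\kappa_i}$ is known for sequential finite-sum methods [10]. These take $N+\sum_i\sqrt{\kappa_i}$ sequential steps per digit of accuracy, whereas AZoPD takes $\sqrt\kappa$. In the example above, this saves a factor of order $\sqrt n$ in rounds.

## VI. CONCLUSION

We have replaced the neighborhood convergence of ZoPro by exact, accelerated linear convergence under weaker assumptions. In high dimension, the load of every node and the number of rounds are simultaneously optimal up to logarithms. For large networks, so is the error radius under inexact values.

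The algorithm needs the constants $m_i$ and $M_i$. When $\kappa_{\max}$ is large, the radius at the fastest rate carries an extra factor $\kappa_{\max}^{1/4}$, and we do not know whether this factor is necessary.

## VII. APPENDIX

### A. Proof of Proposition 1

Each $u_j$ is uniform on the sphere, so $\mathbf E_kU_i=p_iI$. Write $y=y_i^k$, $\mu=\mu_k$ and
$$\delta(u)=\frac{f_i(y+\mu u)-f_i(y-\mu u)}{2\mu}.$$
Then $\xi_i=\sum_j(\zeta(u_j)+\eta(u_j))u_j$, where $\zeta(u)=\delta(u)-\langle\nabla\hat f_i(y),u\rangle$ and $|\eta|\le\Delta/\mu$.

For uniform $u$, the divergence theorem gives $d\,\mathbf E[\delta(u)u]=\nabla f_{i,\mu}(y)$ [15]. As in [16], we bound the variance by concentration on the sphere. The function $\delta(u)-\langle\nabla f_i(y),u\rangle$ is odd, and its gradient has norm at most $M_i\mu$ on the sphere. The Poincaré inequality bounds its second moment by
$$\frac{M_i^2\mu^2}{d-1}\le\frac{2M_i^2\mu^2}d.$$
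The same bound holds with $\nabla f_{i,\mu}$ in place of $\nabla f_i$, because $\langle\nabla f_{i,\mu}(y),u\rangle$ is the $L^2$ projection of $\delta$ onto linear functions. By orthonormality,
$$\mathbf E_k\|\xi_i\|^2\le p_id\,\big(2\mathbf E\zeta^2+2\Delta^2/\mu^2\big)\le p_i\sigma_i^2.$$

In Case A, $\|\mathbf E_k\xi_i\|/p_i=\|\nabla f_{i,\mu}(y)-\nabla f_i(y)\|\le M_i\mu$. In Case B, $\mathbf E_k\xi_i/p_i=d\,\mathbf E[\eta(u)u]$. Its inner product with any unit vector $v$ is at most $d(\Delta/\mu)\mathbf E|\langle u,v\rangle|\le\sqrt d\,\Delta/\mu$, as in [17], [18]. ∎

### B. Proof of Theorem 1

We drop the index $k$ and write $+$ for $k+1$. Let $\hat x$ minimize $\sum_i\hat f_i$, and define
$$\psi_i(x)=\varphi_i(x)-\varphi_i(\hat x)-\langle\nabla\varphi_i(\hat x),x-\hat x\rangle\ge0,$$
$$s_i=x_i-\hat x,\qquad\gamma_i=\nabla\psi_i(y_i),\qquad e_i=g_i-a_i.$$

The point $w_i$ is a convex combination of past points $z_i^j$. Let $\Phi_i$ and $\ell_i$ be the same combinations of $\psi_i(z_i^j)$ and $\nabla\varphi_i(z_i^j)$. Explicitly, $\Phi_i^0=\psi_i(0)$, $\ell_i^0=\nabla\varphi_i(0)$, and
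$$\Phi_i^+=\Phi_i+(\nu_i+\tfrac\theta2)(\psi_i(z_i)-\Phi_i),\qquad\ell_i^+=\ell_i+(\nu_i+\tfrac\theta2)(\nabla\varphi_i(z_i)-\ell_i).$$
Finally, put
$$H_i=\|h_i-\ell_i\|^2,\qquad S_i=\|a_i-\ell_i\|^2+\|a_i-\nabla\varphi_i(z_i)\|^2,$$
$$T_i=\theta\langle\gamma_i,s_i^+\rangle+\frac{\theta^2M_i}2\|s_i^+-s_i\|^2-\frac\theta{2M_i}\|\gamma_i\|^2.$$

The first lemma concerns a single node.

**Lemma 1.** *For each $i$,*
$$\psi_i(z_i^+)+\Phi_i^+\le(1-\tfrac\theta2)(\psi_i(z_i)+\Phi_i)+T_i-\frac{p_iS_i}{8M_i},\tag{7}$$
$$\mathbf E_kH_i^+\le(1-\tfrac{p_i}2)H_i+5p_iS_i+3p_i\sigma_i^2,\tag{8}$$
$$\mathbf E_k\|e_i\|^2\le\frac2{p_i}(2S_i+2H_i+\sigma_i^2).\tag{9}$$

*Proof.* Convexity and smoothness give, for every $v$,
$$\psi_i(y_i)\le\psi_i(v)+\langle\gamma_i,y_i-v\rangle-\frac1{2M_i}\|a_i-\nabla\varphi_i(v)\|^2.$$
Average this over $v=\hat x$ with weight $\theta$, over $v=z_i$ with weight $1-\theta-\nu_i$, and over the points forming $w_i$ with total weight $\nu_i$. Jensen's inequality and $1-\theta-\nu_i\ge\nu_i=p_i/4$ yield
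$$\psi_i(y_i)\le(1-\theta-\nu_i)\psi_i(z_i)+\nu_i\Phi_i+\theta\langle\gamma_i,s_i\rangle-\frac{\theta\|\gamma_i\|^2}{2M_i}-\frac{p_iS_i}{8M_i}.$$
By smoothness,
$$\psi_i(z_i^+)\le\psi_i(y_i)+\theta\langle\gamma_i,s_i^+-s_i\rangle+\tfrac12\theta^2M_i\|s_i^+-s_i\|^2.$$
Adding these two inequalities and the recursion for $\Phi_i$ proves (7).

By Proposition 1,
$$h_i^+-\ell_i=(I-U_i)(h_i-\ell_i)+\big[U_i(a_i-\ell_i)+\xi_i\big].$$
The two summands are orthogonal, so
$$\mathbf E_k\|h_i^+-\ell_i\|^2\le(1-p_i)H_i+2p_iS_i+2p_i\sigma_i^2.$$
Since $\nu_i+\theta/2\le p_i/2$, we also have $\|\ell_i^+-\ell_i\|^2\le p_i^2S_i/2$. Substituting both bounds into
$$H_i^+\le(1+\tfrac{p_i}2)\|h_i^+-\ell_i\|^2+(1+\tfrac2{p_i})\|\ell_i^+-\ell_i\|^2$$
proves (8).

Finally, $e_i=(U_i/p_i-I)(a_i-h_i)+\xi_i/p_i$. The first summand has mean zero and second moment $(1/p_i-1)\|a_i-h_i\|^2$. Since $\|a_i-h_i\|^2\le2S_i+2H_i$, inequality (9) follows. ∎

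Next we treat the mixing step. Define
$$\hat q_i=-\frac{\theta\,(\nabla\varphi_i(\hat x)+m\hat x)}{m(1+\theta)},\qquad\boldsymbol\lambda=\mathbf q-\hat{\mathbf q}.$$
The blocks of $\hat{\mathbf q}$ sum to zero by optimality of $\hat x$. The same holds for $\mathbf q$, because $\mathbf q^+-\mathbf q=(I-\Pi)\mathbf t$. On $\mathbf 1^\perp$, let $B=\Pi(I-\Pi)^{-1}$, so that $0\preceq B\preceq I/N$. Put
$$W=\frac m2(1+2\theta)\big(\|\mathbf s\|^2+\|\boldsymbol\lambda\|_B^2\big)+\frac{Nm}4\|\mathbf s_\perp\|^2.$$

**Lemma 2.** *We have*
$$\mathbf E_k\Big[W^++\sum_iT_i\Big]\le(1-\tfrac\theta2)W+\frac{4\theta^2}{Nm}\mathbf E_k\|\mathbf e\|^2+\frac{\theta N\beta^2}m.\tag{10}$$

*Proof.* Steps 3 and 4 of Algorithm 1 give
$$\frac\theta m(\boldsymbol\gamma+\mathbf e)=\mathbf s-(1+\theta)(\mathbf s^++\boldsymbol\lambda^+),\qquad\mathbf s_\perp^+=B(\boldsymbol\lambda^+-\boldsymbol\lambda).\tag{11}$$
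Since $B\succeq NB^2$, the second identity implies
$$2\langle\boldsymbol\lambda^+,\mathbf s^+\rangle\ge\|\boldsymbol\lambda^+\|_B^2-\|\boldsymbol\lambda\|_B^2+N\|\mathbf s_\perp^+\|^2.$$
Taking the inner product of the first identity with $m\mathbf s^+$, we obtain
$$\begin{aligned}\theta\langle\boldsymbol\gamma,\mathbf s^+\rangle&+\frac m2(1+2\theta)\big(\|\mathbf s^+\|^2+\|\boldsymbol\lambda^+\|_B^2\big)\le\frac m2\|\mathbf s\|^2+\frac m2(1+\theta)\|\boldsymbol\lambda\|_B^2\\&-\frac m2\|\mathbf s^+-\mathbf s\|^2-\frac{Nm}2\|\mathbf s_\perp^+\|^2-\theta\langle\mathbf e,\mathbf s^+\rangle+\frac{m\theta}2\|\boldsymbol\lambda^+\|_B^2.\end{aligned}\tag{12}$$

We need three bounds. Write $Z=\|\mathbf s_\perp\|^2+\|\mathbf s_\perp^+\|^2$. First, Young's inequality gives
$$-\theta\langle\mathbf e,\mathbf s^+\rangle\le-\theta\langle\mathbf e_\parallel,\mathbf s\rangle+\frac{\theta^2}m\|\mathbf e_\parallel\|^2+\frac m4\|\mathbf s^+-\mathbf s\|^2+\frac{2\theta^2}{Nm}\|\mathbf e\|^2+\frac{Nm}8\|\mathbf s_\perp^+\|^2.$$
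Second, solving the $\perp$ component of the first identity in (11) for $\boldsymbol\lambda^+$ gives
$$\frac{m\theta}2\|\boldsymbol\lambda^+\|_B^2\le\frac{2m\theta}NZ+\frac{2\theta^3}{Nm}\big(\|\boldsymbol\gamma\|^2+\|\mathbf e\|^2\big).$$
Third, splitting $\mathbf s^+-\mathbf s$ into its two components and using $M_i\le NM$ gives
$$\frac{\theta^2}2\sum_iM_i\|s_i^+-s_i\|^2\le\theta^2M\|\mathbf s^+-\mathbf s\|^2+2\theta^2NMZ.$$

Combine these with (12), using $\theta\le10^{-2}$ and $\theta^2M\le10^{-4}m$. On the right-hand side:

- the coefficient of $\|\mathbf s^+-\mathbf s\|^2$ is negative;
- the coefficient of $\|\mathbf s_\perp^+\|^2$ is at most $-Nm/4$, and that of $\|\mathbf s_\perp\|^2$ is at most $Nm/8$;
- the term in $\|\boldsymbol\gamma\|^2$ is absorbed by the last terms of the $T_i$, since $2\theta^3/(Nm)\le\theta/(2M_i)$.

Hence
$$\begin{aligned}W^++\sum_iT_i\le{}&\frac m2\|\mathbf s\|^2+\frac m2(1+\theta)\|\boldsymbol\lambda\|_B^2+\frac{Nm}8\|\mathbf s_\perp\|^2\\&-\theta\langle\mathbf e_\parallel,\mathbf s\rangle+\frac{\theta^2}m\|\mathbf e_\parallel\|^2+\frac{3\theta^2}{Nm}\|\mathbf e\|^2.\end{aligned}$$
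Proposition 1 gives $\|\mathbf E_k\mathbf e_\parallel\|^2\le N\beta^2$, and the $e_i$ are conditionally independent. Therefore
$$\mathbf E_k\|\mathbf e_\parallel\|^2\le N\beta^2+\frac1N\mathbf E_k\|\mathbf e\|^2,\qquad-\theta\,\mathbf E_k\langle\mathbf e_\parallel,\mathbf s\rangle\le\frac{m\theta}2\|\mathbf s\|^2+\frac{\theta N\beta^2}{2m}.$$
Now (10) follows from $1+\theta\le(1-\theta/2)(1+2\theta)$. ∎

We combine the lemmas through
$$V=W+\sum_i\big(\psi_i(z_i)+\Phi_i+c_iH_i\big),\qquad c_i=\frac{64\theta^2}{Nmp_i^2}.$$
Condition (3) gives $c_i\max\{M_i,Nm\}\le0.0064$. By (8) and (9),
$$c_i\mathbf E_kH_i^++\frac{4\theta^2}{Nm}\mathbf E_k\|e_i\|^2\le(1-\tfrac{p_i}4)c_iH_i+\tfrac{21}4c_ip_iS_i+\tfrac{25}8c_ip_i\sigma_i^2.$$
The term in $S_i$ is absorbed by the last term of (7), and $p_i/4\ge\theta/2$. Adding (7) and (10), we find that $v_k=\mathbf EV^k/(Nm)$ satisfies
$$v_{k+1}\le(1-\tfrac\theta2)v_k+\frac{200\theta^2}{(Nm)^2}\sum_i\frac{\sigma_i^2}{p_i}+\frac{\theta\beta^2}{m^2}\le(1-\tfrac\theta2)v_k+\theta\Gamma_k,\tag{13}$$
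where
$$\Gamma_k=800\,\omega\kappa\mu_k^2+\frac{4d\Delta^2}{m^2\mu_k^2}+\frac{\beta^2}{m^2}.$$
The function $V$ controls every node, because
$$\max_i\|s_i\|^2\le\frac2N\|\mathbf s_\parallel\|^2+2\|\mathbf s_\perp\|^2\le\frac{8V}{Nm}.\tag{14}$$

Next, $F=\sum_if_i$ and $\hat F=\sum_i\hat f_i$ are both $Nm$-strongly convex, and $0\le\hat F-F\le NM\mu_0^2/2$. Thus
$$Nm\|\hat x-x^*\|^2\le F(\hat x)-F(x^*)+\hat F(x^*)-\hat F(\hat x)\le NM\mu_0^2/2.\tag{15}$$

At $k=0$, we have $\mathbf s_\perp=0$, $\psi_i(0)+\Phi_i\le M_i\|\hat x\|^2$, and
$$\sqrt{H_i}\le\|\nabla f_i(0)\|+M_i\mu_0,\qquad\|\lambda_i\|\le\frac\theta m\big(\|\nabla f_i(0)\|+M_i\mu_0+(M_i+m)\|\hat x\|\big).$$
Use $B\preceq I/N$, the bound on $c_i$, and $\theta^2\sum_iM_i^2\le N^2Mm$. These give
$$v_0\le C\Big(\kappa\|\hat x\|^2+\kappa\mu_0^2+\sum_i\frac{\|\nabla f_i(0)\|^2}{(Nm)^2}\Big),$$
so $v_0=O(E_0)$ by (15).

In Case A, $\hat x=x^*$ and $\Gamma_k\le9\kappa^2\mu_0^2(1-\theta)^k$. Iterating (13) gives $v_k\le(1-\theta/2)^k(v_0+18\kappa^2\mu_0^2)$, and (14) proves (4).

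In Case B, iterating (13) gives
$$v_k\le(1-\theta/2)^kv_0+1600\,\omega\kappa\mu^2+\frac{10d\Delta^2}{m^2\mu^2}.$$
Together with (14) and (15), this proves (5). ∎

### C. Proof of Theorem 2

**Part (i).** We use [19, Corollary 2.4]. Let $0<\alpha\le L$ and $0<\varepsilon\le LR^2/32$. Suppose a randomized algorithm finds an $\varepsilon$-minimizer, with probability at least $2/3$, of every $\alpha$-strongly convex, $L$-smooth quadratic whose minimizer has norm at most $R$. Then its budget of exact values is at least
$$\frac d{4096}\min\big\{d,\sqrt{L/\alpha},\sqrt{LR^2/\varepsilon}\big\}.$$

Take $\alpha=Nm$, $L=M_i+Nm-m_i$ and $\varepsilon=NmR^2/32$. Given such a quadratic $g$, set $f_j=\frac{m_j}2\|\cdot\|^2$ for $j\ne i$, and $f_i=g-\sum_{j\ne i}f_j$. This is an admissible instance in which only node $i$ queries $g$. Since $L\le NM$, the assumed accuracy gives $g(x)-\min g\le\varepsilon$. Since $L/\alpha\ge\max\{1,\kappa_i\}$, the claim follows.

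**Part (ii).** We hide the minimizer in a random cone, following the idea of [17]. Let $L=\kappa/30\ge1$. For a unit vector $v$, define
$$\phi_v(x)=\max_w\Big\{\langle w,x\rangle-\tfrac12\max\big\{\|w\|^2/L,\langle w,v\rangle^2\big\}-\|w\|^2/(2L)\Big\}.$$
This function is nonnegative, convex and $L$-smooth, so $\|\nabla\phi_v\|^2\le2L\phi_v$. It has three further properties:

- $\phi_v(v)\le1/2$, since the penalty is at least $\langle w,v\rangle^2/2$;
- $\phi_v(x)\ge\langle v,x\rangle^2/4$, by taking $w$ parallel to $v$;
- $\phi_v(x)=L\|x\|^2/4$ if $L\langle v,x\rangle^2\le\|x\|^2$, with maximizer $w=Lx/2$.

Let $J(t)=\int_{-\infty}^t\min\{1,(r-2)_+\}\,dr$, and set
$$F_v(x)=\tfrac12\|x\|^2+J\big(\phi_v(x)+\langle v,x\rangle\big)-\langle v,x\rangle,\qquad F_0(x)=\tfrac12\|x\|^2+J(L\|x\|^2/4).$$
The function $F_v$ is $1$-strongly convex, and $\nabla F_v(v)=0$. Where the argument of $J$ is at most $3$, we have $\phi_v-2\sqrt{\phi_v}\le3$, so $\phi_v\le9$. Elsewhere $J$ is affine. Hence $F_v$ is smooth with constant $1+L+(\sqrt{18L}+1)^2\le\kappa$.

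Put $\alpha=\sqrt{2\log(8Q)/d}$, so that $L\alpha^2\le1$. Suppose $|\langle v,x\rangle|\le\alpha\|x\|$. If $L\|x\|^2/4\ge9$, both arguments of $J$ are at least $3$, and $F_v(x)=F_0(x)$. Otherwise,
$$|F_v(x)-F_0(x)|\le|\langle v,x\rangle|\le6\alpha/\sqrt L.$$

We may assume $\Delta>0$. Let $\rho^2=\Delta\sqrt L/(6\alpha m)$, and give every node $f_i(x)=m\rho^2F_v(x/\rho)$, so that $x^*=\rho v$. Let the oracle return $m\rho^2F_0(x/\rho)$ when $|\langle v,x\rangle|\le\alpha\|x\|$, and the true value otherwise. Assumption 2 holds.

Draw $v$ uniformly, and consider the run in which every answer comes from $F_0$. This run is independent of $v$. It coincides with the true run except with probability at most $2Qe^{-d\alpha^2/2}=1/4$. Its output satisfies $\langle v,x\rangle\le0$ with probability at least $1/2$. Thus $\mathbf E\|x-x^*\|^2\ge\rho^2/4$ for some $v$, which implies the claim.

**Part (iii).** We combine the chain of [2] with random directions and thresholds as in [20]. Put $K=\kappa/12$ and $n=\lfloor T/D\rfloor+2$. Let $\varrho\in(0,1)$ solve $K(1-\varrho)^2=\varrho$, so that $\varrho\ge e^{-1/\sqrt K}$.

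Draw a uniformly random orthonormal family $v_1,\dots,v_n$. Put $b_t=v_t-v_{t+1}$ for $t<n$, and $b_n=\sqrt{1-\varrho}\,v_n$. Define the links
$$L_0(x)=\frac K2(1-\langle v_1,x\rangle)^2,\qquad L_t(x)=\frac K2\Big(\langle b_t,x\rangle-\alpha\sqrt{1+\|x\|^2}\Big)_+^2\quad(1\le t\le n).$$
Every node receives $\|x\|^2/(2N)$. Choose two nodes at distance $D$, and add the even links to one and the odd links to the other.

For $\alpha=0$, the minimizer is $\sum_t\varrho^tv_t$, whose squared norm is at most $\sqrt K$. For $0<\alpha\le1$ and $t\ge1$, the Hessian of $L_t$ is almost everywhere within $O(K\alpha)$ of either $0$ or $Kb_tb_t^T$. The link directions held by one node are mutually orthogonal. We can therefore fix $\alpha>0$, depending only on $N,K,n$, such that:

- every $f_i$ is $\frac1{2N}$-strongly convex and $\sum_iM_i\le4K+2$;
- $\|x^*\|^2\le\sqrt\kappa$ and $\langle v_n,x^*\rangle\ge\varrho^n/2$.

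The only nonzero local gradient at the origin is $-Kv_1$, so the instance has the stated properties.

Consider a delayed run in which $L_t$ is omitted from the oracle until $tD$ rounds have been completed. Before that time, no information about $L_{t-1}$ has reached the holder of $L_t$. Its queries therefore depend only on the algorithm's randomness and on $v_1,\dots,v_{t-1}$. Given these, $b_t$ has a uniformly random direction in their orthogonal complement. Hence $L_t$ vanishes at each such query except with probability $e^{-(d-n)\alpha^2/4}$.

For $d/\log(2Q)$ large enough, $nQe^{-(d-n)\alpha^2/4}\le1/4$. The delayed and true runs then agree with probability at least $3/4$. Since $T<(n-1)D$, the delayed run never uses $v_n$, and its output satisfies $\langle v_n,x\rangle\le0$ with probability at least $1/2$. Thus $\|x-x^*\|\ge\varrho^n/2$ with probability at least $1/4$. Averaging over the family gives a fixed instance with this property. ∎
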